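# When Are Economic Forecasts Dense?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a latent factor, possibly a nonlinear one, explains the dependence in the panel and can be recovered from it. We make this precise for an arbitrary joint distribution of $p$ variables, each forecast optimally from the others under the log score. Let $\kappa$ be twice the loss from withholding one predictor, summed over all predictors and targets. In a Gaussian model with $K$ pervasive factors, $\kappa\to K$. For every distribution we construct a factor that leaves at most $\kappa$ nats of dependence in the whole panel, and whose observation would gain at most $3\kappa/4$ nats. The sum of these errors is of optimal order. The factor need not be a short vector, but its effective dimension, defined through mutual information, is at most $3\kappa$. If a fixed fraction of the predictors is withheld at random, the loss is equivalent up to constants to the distance from such a factor model. For bounded i.i.d. panels with idiosyncratic risk, we also show that least squares with many added noise variables matches the best nonlinear forecast, on average over targets, exactly when the panel is asymptotically a linear factor model with $o(\min(n,p))$ factors.

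# 1 Introduction

Economic data seldom single out a few decisive predictors (Giannone et al., 2021). The usual explanation is that a small number of latent factors move all the series together (Stock and Watson, 2002). Liao, Ma, Neuhierl and Shi (2024) turn this explanation into theorems. In a linear factor model of strength $\psi$, they show that the forecast coefficient is dense, with $\|\beta\|^2=O(1/\psi)$, and that the observed predictors forecast almost as well as the factors. They then show that least squares can attain the oracle risk after enough pure noise has been added to the predictors.

These results assume the factors and deduce the density. The economist faces the opposite problem, because density is a property of observable variables while the factors are a hypothesis. The later version of Liao et al. accordingly asks which economic models can justify density. If unrelated mechanisms could also produce it, dense forecasts would say little about the structure of the economy.

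We show that, for a panel as a whole, there is no other mechanism. We prove three results.

The first and main result (Theorem 1) constructs a factor from density alone. It holds for every joint distribution, without linearity, smoothness, positivity or exchangeability, and its constants do not depend on the number of variables. One observable index controls the dependence that the factor leaves unexplained, the advantage of an oracle who sees the factor, and the factor's effective dimension. The same factor reproduces every dense forecast of every outside target. When density is measured by withholding a fixed fraction of the predictors, the implication is an equivalence (Corollary 1).

The second result (Theorem 2) determines when adding many noise variables gives optimal forecasts. For bounded i.i.d. panels with idiosyncratic risk, and on average over targets, the necessary and sufficient condition is an asymptotically linear factor model with $o(\min(n,p))$ factors.

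The third result (Theorem 3) concerns perfect variable selection in bounded i.i.d. panels with $p$ informative variables among $N$. For any method that tolerates losing a fixed fraction of its data, the list of informative variables is worth at most $O(\log(eN/p)/n)$ on average over targets.

Our notation is as follows. For $S\subset[p]=\{1,\dots,p\}$, $x_S$ collects the variables in $S$ and $x_{-S}$ the others. The vectors $x_{-i}$, $x_{<i}$ and $x_{>i}$ are defined likewise. We write $\mathrm{MSE}(y|z)=\mathbb E\,\mathrm{Var}(y|z)$. The conditional mutual information $I(a;b|c)$, in nats, is the gain in expected log score from adding $b$ to $c$ when forecasting $a$.

# 2 A Forecast Model Without Assumptions

## 2.1 The oracle model

The panel $x=(x_1,\dots,x_p)$, $p\ge2$, has an arbitrary law $P$ on a product of standard Borel spaces. A variable may therefore be a number, a whole sector or a whole time path, and $P$ may be a conditional law given the past. A *factor* is any standard Borel random element $f$ jointly distributed with $x$. We judge it by two errors:

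$$
\mathrm{Dep}(f)=\sum_{i=1}^p I(x_i;x_{-i}|f),\qquad \mathrm{Gap}(f)=\sum_{i=1}^p I(x_i;f|x_{-i}).
$$

The first vanishes exactly when the variables are independent given $f$. The second is the total advantage of an oracle who sees $f$. Either error alone is easily made zero, by taking $f=x$ or a constant $f$. A factor model in the sense of Liao et al. makes both small.

If $|x_i|\le1$, Pinsker's inequality translates the errors into squared loss. Writing $x_i=\mathbb E(x_i|f)+u_i$, we have

$$
\sum_i\mathbb E\big[\mathbb E(u_i|x_{-i},f)^2\big]\le2\,\mathrm{Dep}(f),\qquad
\sum_i\big[\mathrm{MSE}(x_i|x_{-i})-\mathrm{MSE}(x_i|f)\big]\le2\,\mathrm{Gap}(f).
$$

Without smoothness, counting the coordinates of $f$ is meaningless, since any vector can be encoded in one real number. We use a count that does not depend on the parametrization. Let $f^*$ be a second, conditionally independent draw from the law of $f$ given $x$. The *effective dimension* is

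$$
\mathrm{edim}(f)=\frac{2}{\log2}\,I(f^*;x|f).
$$

Guessing $f^*$ from $f$ rather than from $x$ doubles the error variance in each direction that the data resolve. Each such direction costs $\frac12\log2$ nats, which explains the constant.

## 2.2 The density of the working model

For $i\notin S$, the loss from withholding the predictors in $S$ when forecasting $x_i$ is

$$
\iota(i,S)=I\big(x_i;x_S\,\big|\,x_{-(S\cup\{i\})}\big).
$$

It increases with $S$. For $S=\{j\}$ it is a population version of leave-one-covariate-out importance (Lei et al., 2018). Our density index is

$$
\kappa_\infty=2\sum_{i\ne j}\iota(i,\{j\}).
$$

We also allow many predictors to be withheld at once. For an integer $r\ge2$, let $S$ contain each index independently with probability $1/r$, and put

$$
L_r=\sum_i\mathbb E\,\iota(i,S\setminus\{i\}),\qquad \kappa_r=2(r+1)L_r .
$$

A sequence of panels is *dense at level* $r\in\{2,3,\dots,\infty\}$ if $\kappa_r/p\to0$. For an outside target $y$ with finite variance, the corresponding quantities in squared loss are

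$$
D_\infty(y)=\sum_j\big[\mathrm{MSE}(y|x_{-j})-\mathrm{MSE}(y|x)\big],\qquad
D_r(y)=r\,\mathbb E\big[\mathrm{MSE}(y|x_{-S})-\mathrm{MSE}(y|x)\big].
$$

If $\mathbb E(y|x)=\beta'x$ and the predictors have unit variance, then $D_\infty(y)=\sum_j\beta_j^2\,\mathrm{MSE}(x_j|x_{-j})\le\|\beta\|^2$. These definitions thus extend the criterion $\|\beta\|\to0$ to nonlinear forecasts.

**Example 1** (Gaussian panels). Let $\beta_i$ be the coefficient in the regression of $x_i$ on $x_{-i}$. Then $\iota(i,\{j\})=-\frac12\log(1-\beta_{ij}\beta_{ji})$. If every product $\beta_{ij}\beta_{ji}$ is at most $1/2$, it follows that $\kappa_\infty\le2\sum_i\|\beta_i\|^2$.

Now let $x=\Lambda f+u$, with $f$ and $u$ independent standard normal vectors and $\dim(f)=K$ fixed. Put $V=(I+\Lambda'\Lambda)^{-1}$ and $H=\Lambda V\Lambda'$. The precision matrix of $x$ is $I-H$. Also $\mathrm{Var}(f^*|x)=V$ and $\mathrm{Var}(f^*|f)=V(2I-V)$. Call the factors pervasive if $V\to0$ and $\max_iH_{ii}\to0$. In that case

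$$
\kappa_\infty=(1+o(1))\sum_{i\neq j}H_{ij}^2\to K,\qquad \mathrm{edim}(f)=\log_2\det(2I-V)\to K .
$$

## 2.3 The fundamental question

In Example 1, total predictor importance counts the factors. But $\kappa_\infty$ is defined whether or not there are factors. *Does every panel behave like a factor model with $O(\kappa_\infty)$ factors?* Theorem 1 answers yes, in terms of the three quantities of Section 2.1.

## 2.4 Relation with the literature on latent representations

The closest linear antecedent is the image theory of Guttman (1953), which links determinate factors to a nearly diagonal inverse correlation matrix. Chamberlain and Rothschild (1983) and Forni and Lippi (2001) derive factor representations from eigenvalues. Ellis and Junker (1997) characterize monotone one-factor models for infinite sequences.

The general nonlinear results that we know start from a global measure of dependence. The main one is the dual total correlation of Han (1975),

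$$
\mathrm{DTC}(x)=\sum_iI(x_i;x_{>i}|x_{<i}).
$$

Austin (2020) shows that if $\mathrm{DTC}(x)\le\delta^3p$, then $P$ is a mixture, carrying information at most $\mathrm{DTC}(x)$, of laws that are on average within $2\delta$ of product laws in normalized transport distance. His proof conditions on a subset of the variables, as do Montanari (2008) and Raghavendra and Tan (2012). Eldan (2018) obtains related mixtures from a global complexity condition. Lacker, Mukherjee and Yeung (2024) use pairwise interactions, as we do, but assume strong log-concavity and approximate by a single product law. Our error bounds involve only the local index $\kappa_r$, and $\kappa_\infty$ can be zero when $\mathrm{DTC}(x)$ is of order $p$.

Our two errors resemble the mediation and redundancy conditions of Wentworth and Lorell (2025), who prove approximate uniqueness of latent variables satisfying both. Our theorem concerns approximate existence. The exact case is close to the common information of Gács and Körner (1973). The intuition that shared information is what survives repeated resampling appears in Wentworth (2022). Conditional copies are a standard device for information inequalities (Zhang and Yeung, 1998).

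## 2.5 Why not PCA or selected variables?

Neither familiar way of building a factor can prove Theorem 1.

**Example 2** (No principal components). Let $f$ be uniform on $\{0,1\}^d$. Index the variables by the $p=2^d-1$ nonzero binary vectors $i$, and set $x_i=(-1)^{i\cdot f}\xi_i$, where the $\xi_i$ are independent signs with mean $1/2$. By (A.2) and (A.3) below, $L_2\le2\log(p+1)$ and $\mathrm{Gap}(f)\le\log(p+1)$. So the panel is dense at level 2, and the optimal average MSE tends to $3/4$. Yet the variables are pairwise independent, and no linear forecast has MSE below one.

**Example 3** (No good subset). Let $c$ be a uniform word of the binary Hamming code of length $p=2^d-1$, and let $x_i=(c_i,\xi_i)$ with independent fair coins $\xi_i$. Any $p-2$ coordinates determine $c$, so $\kappa_\infty=0$, whereas $\mathrm{DTC}(x)=(p-d)\log2$.

The choice $f=x_S$ has $\mathrm{Gap}(f)=|S|\log2$. Any $(p-1)/2$ coordinates of $c$ are independent, so $\mathrm{Dep}(f)=(p-|S|)\log2$ when $|S|<(p-1)/2$. Every subset therefore has total error of order $p$. The right factor is $f=c$, a regime label of effective dimension zero.

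# 3 Dense Forecasts Come from Factors

## 3.1 Main results

**Theorem 1.** *Let $x$ have any law, and let $r\in\{2,3,\dots,\infty\}$. There is a factor $f$, generated from $x$ and independent randomness, such that:*

*(i)* $\mathrm{Dep}(f)\le\kappa_r$.

*(ii)* $\mathrm{Gap}(f)\le\frac34\kappa_r$.

*(iii)* $\mathrm{edim}(f)\le3\kappa_r$ *and* $I(f;x)\le\mathrm{DTC}(x)+\frac12\kappa_r$.

*(iv) For every target $y$ with finite variance,*

$$
0\le\mathrm{MSE}(y|f)-\mathrm{MSE}(y|x)\le4D_r(y).
$$

The bounds in (i) and (ii) are totals over all $p$ variables. If $\kappa_r$ is bounded, the effective dimension is bounded and both errors are $O(1/p)$ per variable.

This is a converse to Theorem 1 of Liao et al., with the same rate. Suppose that a Gaussian panel has $\max_i\|\beta_i\|^2=O(1/\psi)$ with $\psi\to\infty$. Then it has a factor with errors $O(1/\psi)$ per variable and effective dimension $O(p/\psi)$. Theorem 1 shows that the same reasoning applies to any distribution.

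The factor does not depend on the target. By (iv), every dense forecast is nearly a function of this one factor.

For finite $r$ there is also a reverse inequality. With $S$ as in Section 2.2, let

$$
\mathrm{Gap}_r(f)=\sum_i\mathbb E\,I\big(x_i;f\,\big|\,x_{-(S\cup\{i\})}\big)
$$

be the oracle's advantage after a fraction $1/r$ of the predictors has been withheld.

**Corollary 1** (Equivalence). *For every law and every integer $r\ge2$,*

$$
L_r\le\inf_f\big[\mathrm{Dep}(f)+\mathrm{Gap}_r(f)\big]\le4(r+1)L_r .
$$

*Hence, for fixed $r$, a sequence of panels is dense at level $r$ if and only if it has factors with $\mathrm{Dep}(f)+\mathrm{Gap}_r(f)=o(p)$.*

For $r=\infty$ we claim only the direction in Theorem 1. The next result shows that the linear order in Theorem 1 and the factor $r$ in Corollary 1 are both needed.

**Proposition 1** (Sharpness). *Let $x$ consist of independent Gaussian pairs with correlation $\rho\in(0,1/3]$. Every factor $f$ satisfies $\mathrm{Dep}(f)+\mathrm{Gap}(f)\ge\kappa_r/3$ for all $r\in\{2,\dots,\infty\}$. For finite $r$ it also satisfies $\mathrm{Dep}(f)+\mathrm{Gap}_r(f)\ge rL_r/2$.*

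## 3.2 Discussion

The construction for $r=\infty$ is easy to describe. Go through the variables once, and replace each by a random draw from its own forecast distribution given the current values of the others. This sweep erases the idiosyncratic shocks and keeps what the forecasts share.

A shock can leave a trace only by influencing variables that are redrawn before it. Its influence might be expected to compound, since each redrawn variable affects later ones. Lemma 1 shows that, measured in information, it does not: the trace is at most the sum of the direct importances. A second, simpler step then bounds the remaining dependence.

Effective dimension is a local notion. Example 3 shows that a factor may also contain a regime label with many values. Density across panel sizes limits the information in such labels. Let $\kappa^{(k)}$ be the average of $\kappa_\infty$ over all subpanels of $k$ variables.

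**Corollary 2.** *(i) For every law, $\mathrm{DTC}(x)=\sum_{k=2}^p\kappa^{(k)}/(2k)$. If $\kappa^{(k)}\le K$ for all $k$, the factor for $r=\infty$ satisfies $I(f;x)\le\frac K2(1+\log p)$.*

*(ii) Suppose only that each variable takes at most $Q$ values. Draw $k\in\{2,\dots,p\}$ with probability proportional to $1/(k-1)$, and then a uniform subpanel $x_J$ of size $k$. Let $f_J$ be its factor for $r=\infty$, with errors computed within $x_J$. For every $y$ with finite variance,*

$$
\mathbb E\,\frac{\mathrm{Dep}(f_J)+\mathrm{Gap}(f_J)}{k}\le\frac{7\log Q}{2\log p},\qquad
\mathbb E\big[\mathrm{MSE}(y|f_J)-\mathrm{MSE}(y|x_J)\big]\le\frac{8\,\mathrm{Var}(y)}{\log p}.
$$

The leading term in (i) is the information in $K$ real parameters known to accuracy $p^{-1/2}$ (Clarke and Barron, 1994). Part (ii) gives a reason to expect factor structure that needs no economic model. A random sample from a large universe of discrete series has such structure at most sizes on the logarithmic scale, although the guaranteed rate is slow.

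# 4 When Intentional Overfitting Is Optimal

We now turn to estimation. The economist has $n$ i.i.d. copies of $x\in[-1,1]^p$ and a new independent copy. She appends $m$ independent $N(0,1)$ noise variables $z$ to every observation. She forecasts the new $x_i$ by pseudo-OLS, the minimum norm least squares regression of $x_i$ on $(x_{-i},z)$. Call the forecast $\widehat x_i$, and put

$$
R_m=\frac1p\sum_i\mathbb E(x_i-\widehat x_i)^2,\qquad R^*=\frac1p\sum_i\mathrm{MSE}(x_i|x_{-i}).
$$

The benchmark $R^*$ is the risk of the best nonlinear forecast with $P$ known.

**Theorem 2.** *Let $n,p\to\infty$, and suppose that $\mathrm{Var}(x_i|x_{-i})\ge c$ almost surely for all $i$ and a fixed $c>0$. The following are equivalent.*

*(a) $R_m-R^*\to0$ for some sequence $m$ with $m/n\to\infty$.*

*(b) There are $1\le K=o(\min(n,p))$, a square-integrable factor $f\in\mathbb R^K$ and loadings $\lambda_i$ such that*

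$$
\frac1p\sum_i\mathbb E\big[\mathbb E(x_i|x_{-i},f)-\lambda_i'f\big]^2\to0 .
$$

*Under (b), every $m$ with $n+p\ll m\ll np/K$ works, and $R_m$ also differs by $o(1)$ from the oracle risk $\frac1p\sum_i\mathbb E(x_i-\lambda_i'f)^2$.*

Bunea et al. (2022) and Liao et al. (2024) prove sufficiency results for linear factor models; see also Carriero et al. (2026). The main content here is necessity. If the noise method is optimal across a panel, then the panel obeys the model for which the method was designed.

Condition (b) includes many nonlinear models. Suppose that the variables are independent given a state in $[0,1]^d$, with $d$ fixed and uniformly Lipschitz conditional means. Then (b) holds with $f$ the vector of cell indicators of a slowly refining grid. Example 2 is dense but violates (a), so density alone does not justify the method.

The sufficiency proof also applies to Ridge with penalty $m$, in line with Kobak et al. (2020). We do not claim that noise improves on Ridge.

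# 5 Knowing the Informative Predictors Is Worth Little

Suppose now that the observations are i.i.d. in $[-1,1]^N$. An unknown set $\mathcal I$ of known size $p$ indexes the informative variables. Every other variable is pure noise, meaning that $\mathbb E(x_j|x_{-j})=0$.

A *method* $\mathcal M$ receives a training sample on $p$ variables, a target, and the new values of some of the other variables. It returns a forecast in $[-1,1]$.

Fix an integer $r\ge2$. Give $\mathcal M$ exactly the variables in $\mathcal I$ and $n-\lfloor n/r\rfloor$ training observations, and withhold each new predictor value independently with probability $1/r$. Let $R_r^{\rm sel}(\mathcal M)$ be its MSE, averaged over the targets in $\mathcal I$.

**Theorem 3.** *For every $\mathcal M$ there is a randomized forecast that uses $n$ observations on all $N$ variables and depends on neither $\mathcal I$ nor the law of the data. Under every law as above, its MSE averaged over the targets in $\mathcal I$ is at most*

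$$
R_r^{\rm sel}(\mathcal M)+\frac{8r^2\log(eN/p)}{n}.
$$

Searching over subsets in a single regression usually costs $p\log(eN/p)/n$, which is uninformative when $p>n$. Here the $p$ targets share that cost. The forecast averages over all subsets, so the theorem is a statistical bound and does not give a fast algorithm.

# 6 Conclusion

A panel whose forecasts are dense has a latent factor, whatever its distribution. Total predictor importance bounds the errors of this representation and the factor's effective dimension. In the setting of Section 4, least squares with many added noise variables is optimal on average exactly when the representation can be made linear with $o(\min(n,p))$ factors.

Theorem 1 is a statement about the population and about optimal forecasts. Estimating $\kappa_r$, and thereby counting nonlinear factors from data, will require further assumptions.

# A Proofs

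## A.1 Preliminaries

Mutual informations take values in $[0,\infty]$ and obey the chain rule; see Austin (2020) for general alphabets. We use two further facts.

**(F1)** For any kernel $Q$, $I(a;b|c)\le\mathbb E\,\mathrm{KL}(P_{b|a,c}\,\|\,Q_c)$, with equality when $Q_c=P_{b|c}$.

**(F2)** If $b$ and $d$ are independent given $(a,c)$, then $I(a;b|c,d)\le I(a,d;b|c)=I(a;b|c)$.

The value of $\mathrm{DTC}(x)$ does not depend on the order of the variables. Indeed, two adjacent variables $a,b$ with predecessors $c$ and successors $d$ contribute

$$
I(a;b,d|c)+I(b;d|a,c)=I(a;b|c)+I(a;d|b,c)+I(b;d|a,c),
$$

which is symmetric in $a$ and $b$.

For an ordered partition $B_1,\dots,B_\ell$ of $[p]$, order the variables block by block. The chain rule gives

$$
\sum_aI(x_{B_a};x_{B_{>a}}|x_{B_{<a}})=\sum_a\sum_{i\in B_a}I(x_i;x_{B_{>a}}|x_{<i})\le\mathrm{DTC}(x).\tag{A.1}
$$

Next order the variables by independent uniform labels. Given that $i$ has label $q$, its term in $\mathrm{DTC}(x)$ is $\iota(i,S)$, where $S$ contains each other index with probability $1-q$. Keeping only $q\le1/2$ and using monotonicity in $S$ gives

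$$
L_2\le2\,\mathrm{DTC}(x).\tag{A.2}
$$

Finally, suppose that $\mathrm{Dep}(f)=0$. Then

$$
I(x_i;x_{>i}|x_{<i})+I(x_i;f|x_{-i})=I(x_i;x_{>i},f|x_{<i})=I(x_i;f|x_{<i}).
$$

Summing over $i$ gives

$$
\mathrm{DTC}(x)+\mathrm{Gap}(f)=I(f;x).\tag{A.3}
$$

## A.2 Proof of Theorem 1

To *update* a set $S$ in a vector $w$ means to replace $w_S$ by a fresh draw from the conditional law $P_S(\cdot|w_{-S})$. An update preserves $P$. If the initial vector has law $P$, the vectors before and after the update are exchangeable. Hence a chain of updates started from $P$, read backwards, is the chain of the same updates in reverse order.

### A.2.1 The trace of one variable

**Lemma 1.** *Start from $w^0\sim P$ and update fixed sets $S_1,\dots,S_T$ in turn, with draws $d_1,\dots,d_T$. Let $\tau$ be the first $s$ with $i\in S_s$, or $T+1$ if there is none. Then*

$$
I(w^0_i;d_1,\dots,d_T\,|\,w^0_{-i})\le\sum_{s<\tau}\iota(i,S_s).
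$$

*Proof.* Let $w^s$ be the state after $s$ updates. The left side equals $\sum_sI(w_i^0;d_s|w^0_{-i},d_{<s})$. Given $(w^0,d_{<s})$, the draw $d_s$ has law $P_{S_s}(\cdot|w^{s-1}_{-S_s})$.

If $s\ge\tau$, then $w^{s-1}_{-S_s}$ is a function of $(w^0_{-i},d_{<s})$, so the $s$th term is zero.

If $s<\tau$, then $w^{s-1}_{-(S_s\cup\{i\})}$ is a function of $(w^0_{-i},d_{<s})$. By (F1), the $s$th term is at most

$$
\mathbb E\,\mathrm{KL}\Big(P_{S_s}\big(\cdot\,|\,w^{s-1}_{-S_s}\big)\,\Big\|\,P_{S_s}\big(\cdot\,|\,w^{s-1}_{-(S_s\cup\{i\})}\big)\Big).
$$

Since $w^{s-1}\sim P$, this equals $\iota(i,S_s)$. $\square$

### A.2.2 The sweep

Choose an ordered partition $\pi=(B_1,\dots,B_\ell)$ as follows. For $r=\infty$, use the $p$ singletons. For finite $r$, take $\ell=r$ and assign each index to an independent uniform block. Let $a(i)$ be the block of $i$, and put

$$
\Gamma_0=\sum_i\iota(i,B_{a(i)}\setminus\{i\}),\qquad
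\gamma_i(\pi)=\sum_{b>a(i)}\iota(i,B_b),\qquad\Gamma=\sum_i\gamma_i(\pi).
$$

For $r=\infty$ we have $\Gamma_0=0$ and $\Gamma=\kappa_\infty/4$. For finite $r$, given $a(i)$, each set $B_b\setminus\{i\}$ contains every other index independently with probability $1/r$. So $\mathbb E\Gamma_0=L_r$ and $\mathbb E\Gamma=(r-1)L_r/2$. In both cases

$$
\mathbb E(\Gamma_0+\Gamma)=\kappa_r/4.\tag{A.4}
$$

Draw $w^0\sim P$ independently of $\pi$, and update $B_1,\dots,B_\ell$ in turn. Set $x=w^\ell$ and $v=(\pi,w^0)$. Then $x\sim P$ is independent of $\pi$. Equivalently, $w^0$ is generated from $x$ by updating $B_\ell,\dots,B_1$.

Let $v^*=(\pi^*,w^*)$ be a conditionally independent copy of $v$ given $x$. Write $\mathrm{DTC}(x|v)$ for the average DTC of the law of $x$ given $v$.

**Lemma 2.** *The sweep satisfies:*

*(a)* $\mathrm{Gap}(v)\le\kappa_r/4$.

*(b)* $\mathrm{DTC}(x|v)\le\kappa_r/4$.

*(c)* $I(v^*;x|v)\le\kappa_r/2$.

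*(d)* $I(v;x)\le\mathrm{DTC}(x)$.

*(e)* $\mathbb E\,\mathrm{Var}(g(x)|v)\le4D_r(y)$ *for* $g(x)=\mathbb E(y|x)$.

*Proof.* We condition on the partitions, and average over them at the end of each part.

(a) Apply Lemma 1 to the reverse sweep, which starts at $x$ and whose draws make up $w^0$. It gives $I(x_i;w^0|x_{-i})\le\gamma_i(\pi)$. Sum over $i$ and use (A.4).

For (b) and (c), continue the forward chain from $x$ with the reverse sweep for $\pi^*$, which ends at $w^*$. Order the variables by the blocks of $\pi$. The state after step $a$ is $w^a=(x_{B_{\le a}},w^0_{B_{>a}})\sim P$. Let $Z_a$ collect all draws after step $a$. By construction,

$$
(x_{B_a},Z_a)\ \text{ is independent of }\ w^0_{B_{\le a}}\ \text{ given }\ w^a_{-B_a}.\tag{A.5}
$$

Fix $i\in B_a$, let $B^+=\{j\in B_a:j>i\}$, and let $Y$ be any part of $Z_a$. By (A.5) we may delete $w^0_{B_{\le a}}$ from the conditioning below. The chain rule then gives

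$$
\begin{aligned}
I(x_i;x_{B^+},Y\,|\,x_{<i},w^0)
&=I\big(w^a_i;w^a_{B^+}\,\big|\,w^a_{-(B^+\cup\{i\})}\big)+I(w^a_i;Y\,|\,w^a_{-i})\\
&\le\iota(i,B_a\setminus\{i\})+I(w^a_i;Y\,|\,w^a_{-i}).
\end{aligned}\tag{A.6}
$$

(b) Take $Y=x_{B_{>a}}$, the remaining draws of the forward sweep. The left side of (A.6) is $I(x_i;x_{>i}|x_{<i},w^0)$. By Lemma 1, started from $w^a$, the last term is at most $\gamma_i(\pi)$. Sum over $i$ and use (A.4).

(c) Take $Y=Z_a$. The left side of (A.6) is at least $I(x_i;w^*|x_{<i},w^0)$. Before $i$ is updated again, the chain updates the blocks after that of $i$ in $\pi$, and then the blocks after that of $i$ in $\pi^*$. By Lemma 1, the last term of (A.6) is at most $\gamma_i(\pi)+\gamma_i(\pi^*)$. Summing and averaging gives $I(v^*;x|v)\le\mathbb E(\Gamma_0+2\Gamma)\le\kappa_r/2$.

(d) By (A.5),

$$
I(w^0;x)=\sum_aI(x_{B_a};w^0|x_{B_{<a}})=\sum_aI(x_{B_a};w^0_{B_{>a}}|x_{B_{<a}}).
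$$

Since $w^a\sim P$, this is the left side of (A.1).

(e) This part is a form of the union bound for products of projections (Gao, 2015). In $L^2(P)$, let $\mathsf P_a$ be conditional expectation given $x_{-B_a}$, and let $\mathsf Q_a=I-\mathsf P_a$. Put $g_\ell=g$ and $g_{a-1}=\mathsf P_ag_a$. Then $\mathbb E(g(x)|w^0)=g_0(w^0)$, so

$$
\mathcal V:=\mathbb E\,\mathrm{Var}(g(x)|w^0)=\|g\|^2-\|g_0\|^2=\sum_a\|\mathsf Q_ag_a\|^2 .
$$

Also $\mathcal V=2\langle g,g-g_0\rangle-\|g-g_0\|^2$, and $g-g_0=\sum_a\mathsf Q_ag_a$. Therefore

$$
\mathcal V\le2\sum_a\langle\mathsf Q_ag,\mathsf Q_ag_a\rangle\le2\Big(\sum_a\|\mathsf Q_ag\|^2\Big)^{1/2}\mathcal V^{1/2}.
$$

Finally, $\|\mathsf Q_ag\|^2=\mathrm{MSE}(y|x_{-B_a})-\mathrm{MSE}(y|x)$, and the sum of these terms has expectation $D_r(y)$. $\square$

### A.2.3 The remaining dependence

A small $\mathrm{DTC}(x|v)$ does not by itself make $\mathrm{Dep}(v)$ small, so we enlarge the factor. Austin (2020) exploits small DTC by revealing some of the variables. That would spoil the oracle gap, so we reveal conditional copies instead.

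**Lemma 3.** *For any law of $x$, let $A$ be an independent uniform subset of $[p]$, with complement $C$. Given $(x,A)$, draw independently $\tilde x_A\sim P_A(\cdot|x_C)$ and $\tilde x_C\sim P_C(\cdot|x_A)$. Then $h=(A,\tilde x_A,\tilde x_C)$ satisfies*

$$
\mathrm{Dep}(h)\le4\,\mathrm{DTC}(x),\qquad\mathrm{Gap}(h)\le2\,\mathrm{DTC}(x),\qquad I(h;x)\le2\,\mathrm{DTC}(x).
$$

*Proof.* Fix $A$. Then $\tilde x_C-x_A-x_C-\tilde x_A$ is a Markov chain, and both $(x_A,\tilde x_C)$ and $(\tilde x_A,x_C)$ have law $P$. For $i\in A$, (F2) gives

$$
I(x_i;\tilde x_A,\tilde x_C|x_{-i})=I(x_i;\tilde x_C|x_{-i})\le I(x_i;\tilde x_C|x_{A\setminus\{i\}})=\iota(i,C).
$$

Two more uses of (F2) give

$$
\begin{aligned}
I(x_i;x_{-i}|\tilde x_A,\tilde x_C)&\le I(x_i;x_{-i}|\tilde x_C)\\
&=I(x_i;x_{A\setminus\{i\}}|\tilde x_C)+I(x_i;x_C|x_{A\setminus\{i\}},\tilde x_C)\\
&\le\iota(i,A\setminus\{i\})+\iota(i,C).
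\end{aligned}
$$

The case $i\in C$ is symmetric. Each set appearing on the right is a uniform subset of $[p]\setminus\{i\}$. Hence $\mathrm{Gap}(h)\le L_2$ and $\mathrm{Dep}(h)\le2L_2$, and (A.2) gives the first two claims. For the third, (F2) and (A.1) give

$$
I(\tilde x_A,\tilde x_C;x)\le I(\tilde x_A;x)+I(\tilde x_C;x)=2I(x_A;x_C)\le2\,\mathrm{DTC}(x).\qquad\square
$$

### A.2.4 Completing the proof

Apply Lemma 3 to the law of $x$ given $v$, using regular conditional distributions, and set $f=(v,h)$. Put $\Delta=\mathrm{DTC}(x|v)\le\kappa_r/4$. Lemmas 2 and 3 give

$$
\begin{aligned}
\mathrm{Dep}(f)&\le4\Delta\le\kappa_r,\\
\mathrm{Gap}(f)&=\mathrm{Gap}(v)+\sum_iI(x_i;h|x_{-i},v)\le\kappa_r/4+2\Delta\le3\kappa_r/4,\\
I(f;x)&=I(v;x)+I(h;x|v)\le\mathrm{DTC}(x)+\kappa_r/2.
\end{aligned}
$$

Write $f^*=(v^*,h^*)$. Since $f$ and $f^*$ are independent given $x$, (F2) gives

$$
I(f^*;x|f)=I(v^*;x|v,h)+I(h^*;x|v^*,f)\le I(v^*;x|v)+I(h^*;x|v^*)\le\kappa_r/2+2\Delta\le\kappa_r.
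$$

As $2/\log2<3$, this proves (i)–(iii).

The factor is generated from $x$ and independent randomness, so $y$ and $f$ are independent given $x$. Hence

$$
\mathrm{MSE}(y|f)-\mathrm{MSE}(y|x)=\mathbb E\,\mathrm{Var}(g(x)|f)\le\mathbb E\,\mathrm{Var}(g(x)|v),
$$

and Lemma 2(e) proves (iv). $\square$

## A.3 Proofs of the corollaries and Proposition 1

*Proof of Corollary 1.* Let $U=[p]\setminus(S\cup\{i\})$. Expanding $I(x_i;x_{-i},f|x_U)$ in two ways gives

$$
\iota(i,S\setminus\{i\})+I(x_i;f|x_{-i})=I(x_i;f|x_U)+I(x_i;x_{-i}|f,x_U).
$$

The last term lies between $0$ and $I(x_i;x_{-i}|f)$. So every $f$ satisfies

$$
\mathrm{Gap}_r(f)\le L_r+\mathrm{Gap}(f)\le\mathrm{Gap}_r(f)+\mathrm{Dep}(f).\tag{A.7}
$$

The second inequality gives the lower bound. For the factor of Theorem 1, the first gives $\mathrm{Dep}(f)+\mathrm{Gap}_r(f)\le L_r+\frac74\kappa_r\le4(r+1)L_r$. $\square$

*Proof of Proposition 1.* Consider the pair $(x_1,x_2)$, and put $J=I(x_1,x_2;f)$ and $J_k=I(x_k;f)$. The entropy form of Gaussian hypercontractivity (Carlen and Cordero-Erausquin, 2009) states that every law $Q$ on $\mathbb R^2$ satisfies

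$$
\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\le(1+\rho)\,\mathrm{KL}(Q\|P_{12}).
$$

Applied to the law of the pair given $f$, it yields $J_1+J_2\le(1+\rho)J$.

Since the pairs are independent, this pair contributes at least

$$
2I(x_1;x_2|f)+I(x_1;f|x_2)+I(x_2;f|x_1)
$$

to $\mathrm{Dep}(f)+\mathrm{Gap}(f)$. If $J<\infty$, this equals $2I(x_1;x_2)+4J-3(J_1+J_2)$, which is at least $2I(x_1;x_2)$. If $J=\infty$, the last two terms are at least $(1-\rho)I(x_1,x_2;\bar f)$ for every finite quantization $\bar f$ of $f$, so their sum is infinite.

Summing over pairs gives $\mathrm{Dep}(f)+\mathrm{Gap}(f)\ge\kappa_\infty/2$. Here $L_r=\kappa_\infty/(2r)$, so $\kappa_r\le\frac32\kappa_\infty$ and the first claim follows. By (A.7), $\mathrm{Dep}+\mathrm{Gap}\le2(\mathrm{Dep}+\mathrm{Gap}_r)$, which gives the second. $\square$

*Proof of Corollary 2.* Let $\alpha_k$ be the average of $I(x_i;x_j|x_U)$ over distinct $i,j$ and sets $U$ of $k-2$ other indices. Then $\kappa^{(k)}=2k(k-1)\alpha_k$.

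(i) In a uniformly random order, the $l$th term of $\mathrm{DTC}(x)$ has expectation $\sum_{k>l}\alpha_k$ by the chain rule. So $\mathrm{DTC}(x)=\sum_k(k-1)\alpha_k$. Now use Theorem 1(iii) and $\sum_{k=2}^p1/k\le\log p$.

(ii) The chain rule gives $\sum_k\alpha_k=\frac1p\sum_iI(x_i;x_{-i})\le\log Q$. Since $\sum_{k=2}^p1/(k-1)\ge\log p$, we get $\mathbb E(\kappa^{(k)}/k)\le2\log Q/\log p$.

Let $b_k$ be the expected fall in the MSE of $y$ when the $k$th variable in a random order is added. Then $\sum_kb_k\le\mathrm{Var}(y)$, and the average of $D_\infty(y)$ over subpanels of size $k$ is $kb_k$. Its expectation over $k$ is therefore at most $2\,\mathrm{Var}(y)/\log p$. Apply Theorem 1 to each subpanel. $\square$

## A.4 Proof of Theorem 2

**Lemma 4.** *Let $\nu_i=\mathbb E(x_i|x_{-i},f)$ for any factor $f$. If an orthogonal projection $\Pi$ of rank at most $K$ satisfies $\mathbb E\|(I-\Pi)\nu\|^2\le\delta p$, then*

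$$
\mathbb E\|\Pi x-\nu\|^2\le K+(\sqrt\delta+\delta)p.
$$

*Proof.* Let $e=x-\nu$. Then $\mathbb Ee_ix_j=0$ for $j\neq i$, $\mathbb Ee_i\nu_i=0$, and $\mathbb Ee_ix_i=\mathbb Ee_i^2\le1$. Hence

$$
\mathbb E\|\Pi e\|^2=\mathbb E\,e'\Pi x+\mathbb E\,e'(I-\Pi)\nu\le K+\sqrt\delta\,p .
$$

Now $\Pi x-\nu=\Pi e-(I-\Pi)\nu$, and the two terms are orthogonal. $\square$

### A.4.1 Sufficiency

Assume (b). Let $\Pi$ project onto the column space of the loading matrix, and let $B=\Pi-\mathrm{diag}(\Pi)$. Then $\|B\|_F^2\le K$ and $\|\mathrm{diag}(\Pi)x\|^2\le K$. Lemma 4 gives $\mathbb E\|Bx-\nu\|^2=o(p)$. Since $(Bx)_i$ depends only on $x_{-i}$,

$$
\tfrac1p\,\mathbb E\|x-Bx\|^2=R^f+o(1),\qquad R^f:=\tfrac1p\,\mathbb E\|x-\nu\|^2\le R^*.\tag{A.8}
$$

We next use a leave-one-out argument in the style of Zhang (2003). Fix $i$ and stack all $n+1$ observations. Let $Y$ be the target column, $W$ the other variables and $Z$ the noise. Put $\Omega=WW'+ZZ'$. Let $s$ and $\bar s$ be the smallest and largest eigenvalues of $ZZ'$, and let $\varrho=(p+\bar s)/s$.

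By block inversion, the pseudo-OLS error in forecasting row $t$ from the other rows is $\epsilon_t=(\Omega^{-1}Y)_t/(\Omega^{-1})_{tt}$; see also Shen et al. (2023). We have $1/(\Omega^{-1})_{tt}\le\Omega_{tt}\le p+\bar s$, and

$$
\Omega^{-2}\preceq s^{-1}\Omega^{-1}\preceq s^{-1}(WW'+sI)^{-1}.
$$

It follows that

$$
\sum_t\epsilon_t^2\le\varrho^2\,s\,Y'(WW'+sI)^{-1}Y=\varrho^2\min_\beta\big(\|Y-W\beta\|^2+s\|\beta\|^2\big).
$$

When $m\gg n+p$, both $\bar s/m$ and $m/s$ tend to one in every $L^q$, $q<\infty$. This follows from Gaussian singular value concentration (Davidson and Szarek, 2001, Theorem II.13) and the pseudoinverse tail bound of Halko et al. (2011, Proposition 10.4). So $\mathbb E\varrho^2\to1$ and $\mathbb E\varrho^2s=O(m)$.

Take $\beta$ to be row $i$ of $B$. The rows of the data are exchangeable, and $Z$ is independent of $(Y,W)$. Averaging over $i$ and using (A.8) gives

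$$
R_m\le(1+o(1))(R^f+o(1))+O\Big(\frac{mK}{np}\Big)=R^f+o(1).
$$

Also $R_m\ge R^*\ge R^f$, and by (b) the oracle risk is $R^f+o(1)$. Admissible sequences $m$ exist because $K=o(\min(n,p))$.

### A.4.2 Necessity

Assume (a). Now let $X$ and $Z$ contain only the $n$ training rows, let $X_i$ be column $i$ of $X$, and let $(x,z)$ be the new observation. Put $\Omega=XX'+ZZ'$ and $\mu_i=\mathbb E(x_i|x_{-i})$. The smallest eigenvalue $s$ of $ZZ'$ satisfies $n/s\to_P0$. Define

$$
\omega=\Omega^{-1}(Xx+Zz),\qquad\omega^i=(\Omega-X_iX_i')^{-1}(Xx+Zz-X_ix_i).
$$

Then $\widehat x_i=X_i'\omega^i$, and multiplication by $\Omega$ verifies that

$$
\omega-\omega^i=\Omega^{-1}X_i(x_i-\widehat x_i).\tag{A.9}
$$

Condition on the noise and on all variables other than the $i$th, in all $n+1$ rows. This fixes $\omega^i$ and $\mu_i$. The entries of $X_i$ remain independent, with variances at least $c$. Hence

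$$
\frac cp\sum_i\mathbb E\|\omega^i\|^2\le\frac1p\sum_i\mathbb E(\widehat x_i-\mu_i)^2=R_m-R^*\to0 .
$$

By (A.9), $\|\omega-\omega^i\|\le(\sqrt n/s)|x_i-\widehat x_i|$ and $|X_i'\omega-\widehat x_i|\le(n/s)|x_i-\widehat x_i|$. Average the squares over $i$ and use $R_m=O(1)$. This gives

$$
\|\omega\|=o_P(1),\qquad\|X'\omega-\mu\|^2=o_P(p).\tag{A.10}
$$

Fix $\varepsilon\in(0,1)$. We find two projections, depending only on the training data, that nearly preserve $X'\omega$.

First, let $\Pi_1$ project onto the eigenvectors of $X'X$ with eigenvalue above $p/\varepsilon$. Its rank is at most $\varepsilon n$, because $\mathrm{tr}(X'X)\le np$. Moreover $\|(I-\Pi_1)X'\omega\|^2\le(p/\varepsilon)\|\omega\|^2=o_P(p)$.

Second, let $H=X'\Omega^{-1}X$, so that $\mathrm{tr}\,H\le np/s=o_P(p)$. In $X'\omega=Hx+X'\Omega^{-1}Zz$, the last term has conditional second moment at most $\mathrm{tr}\,H$. Let $\Pi_2$ project onto the top $\lfloor\varepsilon p\rfloor$ eigenvectors of $H$. Then $\|(I-\Pi_2)H\|\le\mathrm{tr}\,H/(\varepsilon p)=o_P(1)$, so $\|(I-\Pi_2)X'\omega\|^2=o_P(p)$.

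Let $\widehat\Pi=\Pi_1$ if $n\le p$, and $\widehat\Pi=\Pi_2$ otherwise. By (A.10) and $\|\mu\|^2\le p$, we have $\mathbb E\|(I-\widehat\Pi)\mu\|^2=o(p)$. Since $\widehat\Pi$ is independent of $\mu$, some nonrandom projection of rank at most $\varepsilon\min(n,p)$ does at least as well.

Let $\varepsilon\to0$ slowly. We obtain $\Pi=\Lambda\Lambda'$ with $\Lambda'\Lambda=I_K$, $1\le K=o(\min(n,p))$ and $\mathbb E\|(I-\Pi)\mu\|^2=o(p)$. Lemma 4 with a constant factor gives $\mathbb E\|\Pi x-\mu\|^2=o(p)$.

Finally, set $f=\Lambda'x+\zeta$ with an independent $\zeta\sim N(0,I_K)$, and let $\lambda_i'$ be row $i$ of $\Lambda$. Then $\mathbb E\|\Lambda f-\mu\|^2=o(p)+K$. Apply (F1) with the normal law obtained by setting $x_i$ to zero. It gives $I(x_i;f|x_{-i})\le\|\lambda_i\|^2/2$. By Pinsker's inequality,

$$
\sum_i\mathbb E\big[\mathbb E(x_i|x_{-i},f)-\mu_i\big]^2\le\sum_i\|\lambda_i\|^2=K=o(p).
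$$

This proves (b). $\square$

## A.5 Proof of Theorem 3

Let $T=\lfloor n/r\rfloor$. For each $J\subset[N]$ of size $p$, expert $J$ trains $\mathcal M$ on the columns $J$ of the first $n-T$ rows.

Process $T+1$ further rows in turn. In each row, give the entries independent uniform labels, and reveal those with label below $1-1/r$. Then forecast and reveal the remaining entries one at a time, in the order of their labels. Expert $J$ forecasts an entry in $J$ by applying $\mathcal M$ to the initially revealed entries in $J$. It forecasts zero for entries outside $J$.

Squared loss on $[-1,1]$ is $\frac18$-exp-concave. So on every path, the exponentially weighted average of the experts has total loss at most that of expert $\mathcal I$ plus

$$
8\log\binom Np\le8p\log(eN/p)
$$

(Cesa-Bianchi and Lugosi, 2006, Section 3.3).

A noise entry has mean zero given the labels and everything revealed earlier. On such entries the weighted average therefore has expected loss at least that of expert $\mathcal I$. Hence the same bound holds for the expected excess loss on the entries in $\mathcal I$ alone.

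Each of these $p(T+1)$ entries is forecast with probability $1/r$. The average of their expected losses, each conditional on the entry being forecast, is thus at most

$$
R_r^{\rm sel}(\mathcal M)+\frac{8r\log(eN/p)}{T+1}.\tag{A.11}
$$

To forecast the new $x_i$, draw $t$ uniformly from $\{1,\dots,T+1\}$ and run the procedure on the first $t-1$ held-out rows. Treat the new observation as row $t$, with the label of $i$ conditioned to exceed $1-1/r$. Output the forecast for entry $i$. This uses only the training data and $x_{-i}$, and its average risk over $\mathcal I$ is bounded by (A.11). Since $T+1\ge n/r$, the theorem follows. $\square$
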